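\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{estalg}{Estimate on algebraic error}
\newtheorem*{esttot}{Estimate on total error}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\salg}{\sigma^{\mathrm{alg}}}
\newcommand{\stot}{\sigma^{\mathrm{tot}}}
\newcommand{\sml}{\sigma^{\mathrm{ml}}}
\newcommand{\ef}{\eta_{\mathrm{fine}}}
\newcommand{\lo}{\underline{\eta}}
\newcommand{\up}{\overline{\eta}}
\newcommand{\res}[1]{\langle r,#1\rangle}

\title{Constant-free multilevel a posteriori error estimates robust in the number of levels, the polynomial degree, and the size of the coarsest-level problem}
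\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual-based multilevel estimates measure the algebraic error of a finite element approximation robustly, even if the coarsest-level problem is too large to be solved exactly. As upper bounds, however, they contain constants of unknown size. We remove these constants for the homogeneous Dirichlet problem for the Poisson equation on a Lipschitz polytope, discretized by conforming elements of uniform degree $p$. The simplicial meshes are nested and shape regular, they may be locally refined, and one refinement step reduces element volumes by at most a fixed factor. The restricted residuals serve as coefficients of a single vector field. Its norm, combined with an inexact coarsest-level solve, gives a guaranteed upper bound on the algebraic error. We prove that this bound is efficient with a constant independent of the number of levels, of $p$, of the size of the coarsest-level problem, and of the domain. No eigenvalue information is needed. For fixed $p$, the work outside the coarsest level is linear in the number of elements. After $O(\log(2/\varepsilon))$ repetitions, the procedure encloses the algebraic error between two computed numbers with ratio at most $1+\varepsilon$. In two and three dimensions we also obtain a constant-free bound on the total error, with the same robustness up to data oscillation. The bounds are assumed to be evaluated exactly.
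\end{abstract}

\section{Introduction}

The mesh hierarchy of a multigrid method can be used to estimate the error of a computed approximation. Residual-based estimates of this kind restrict the residual to all levels and add up suitably scaled norms \cite{BJR,Ruede,HS}. The contribution of the coarsest level is $\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0$, with $\mathbf A_0$ the coarsest stiffness matrix. On complicated domains this matrix is large, and the term has to be approximated.

Vacek, Pape\v z, and Strako\v s \cite{VPS} showed how to do so without losing robustness. For piecewise affine elements on uniformly refined meshes, they stop the preconditioned conjugate gradient method (PCG) on the coarsest level adaptively. For the Galerkin solution $u_J$ and any discrete approximation $v$ they prove
\begin{equation}\label{eq:VPS}
\|\nabla(u_J-v)\|\le C_1\Big(\sum_{j=1}^J\mathbf r_j^*\mathbf D_j^{-1}\mathbf r_j+\mu_i^2+\zeta_i^2\Big)^{1/2}\le C_2\|\nabla(u_J-v)\|.
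\end{equation}
Here $\mathbf r_j$ is the residual vector and $\mathbf D_j$ the diagonal of the stiffness matrix on level $j$. The number $\mu_i^2$ is the part of $\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0$ recovered by $i$ iterations, and $\zeta_i^2$ bounds the rest, typically with the help of a lower bound on the smallest eigenvalue. The constants $C_1,C_2$ do not depend on $J$ or on the size of $\mathbf A_0$. The value of $C_1$ is not known, however, and it is calibrated heuristically in \cite{VPS}. The computed number is therefore not a guaranteed bound.

Guaranteed bounds come from flux reconstructions. Those of \cite{PSV} use additional iterations of the solver. Closest to the present work are the multilevel liftings of the residual by Pape\v z, R\"ude, Vohral\'\i k, and Wohlmuth \cite{PRVW}, which include a global solve on the coarsest mesh, and their cheaper variants by Pape\v z and Vohral\'\i k \cite{PV}. These bounds are efficient up to a generic constant. To our knowledge, for the algebraic error this constant has not been shown to be independent of the number of levels and of the degree $p$. The $p$-robust estimators of \cite{MPV,IMPS} are guaranteed \emph{lower} bounds; as upper bounds they again involve an unknown factor.

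In this text we obtain guaranteed bounds that have the robustness of \eqref{eq:VPS} and are also robust in $p$. The setting is the Poisson problem on shape-regular nested meshes with a bounded refinement ratio, see (H1) and (H2) below. The main result, Theorem~\ref{thm:main}, gives for every $k\ge0$ two computable numbers with
\begin{equation}\label{eq:intro}
\lo\le\|\nabla(u_J-v)\|\le\up,\qquad \up^2-\lo^2\le Cq^{2k}\|\nabla(u_J-v)\|^2 .
\end{equation}
The constants $C$ and $q<1$ depend only on the dimension, the shape regularity, and the refinement ratio, and they do not enter $\lo$ or $\up$. The computation takes $k+1$ inexact coarsest-level solves and $k+2$ passes over the hierarchy. In the setting of \cite{VPS}, the choice $k=0$ replaces \eqref{eq:VPS} by an efficient bound with reliability constant one and needs no additional PCG iterations. The result also covers local refinement and any uniform degree, it can dispense with eigenvalue bounds, and in two and three dimensions it extends to the total error.

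We start, as in \cite{BJR,Oswald}, from differences of quasi-interpolants on consecutive levels. We represent their coefficients by explicit local fluxes. Away from the boundary these fluxes have zero mean, which makes different scales almost orthogonal. The high-order part is localized by weighting Bernstein--B\'ezier coefficients with hat functions. Stable splittings are known on graded bisection meshes \cite{CNX} and for high degrees \cite{SMPZ,FW}, and we do not claim their existence as new. A constant-free bound needs more, namely a computable and uniformly bounded lifting of the residual. On the coarsest level we route the remaining residual along a spanning tree, an idea from graph Laplacian solvers \cite{KOSZ,HWZ}.

Section~\ref{sec:setting} fixes the setting. The estimates are derived in Section~\ref{sec:estimates}, and their efficiency is proved in Section~\ref{sec:efficiency}. Section~\ref{sec:comput} treats their evaluation and contains the main theorem, and Section~\ref{sec:concl} concludes. The technical tools are collected in three appendices.

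\section{Model problem, setting, and notation}\label{sec:setting}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded open polytope with Lipschitz boundary and let $f\in L^2(\Omega)$. We write $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the inner product and norm of $L^2(\omega)$, and omit $\omega=\Omega$. The function $u\in H^1_0(\Omega)$ solves
\[
(\nabla u,\nabla w)=(f,w)\qquad\forall w\in H^1_0(\Omega).
\]

\subsection{Notation for a single level}

A mesh $\T$ is a matching partition of $\overline\Omega$ into closed simplices. Its nodes form the set $\N$, and the free nodes, those in $\Omega$, form the set $\K$. An element $K$ has vertex set $\N_K$, barycenter $x_K$, diameter $h_K$, and an inscribed ball of diameter $\rho_K$. The mean value over an element or face $S$ is $m_S(\cdot)$, and $\ind_S$ is the indicator function.

For $z\in\N$, let $\phi_z$ be the hat function and $\omega_z$ the union of the elements containing $z$. Let $\Gamma_z$ be the union of the faces in $\partial\Omega$ that contain $z$; it is empty exactly when $z$ is free. We set $\omega_K=\bigcup_{z\in\N_K}\omega_z$. As $\partial\Omega$ is Lipschitz, any two elements of $\omega_z$ are joined by a chain of elements of $\omega_z$ in which consecutive ones share a face.

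\subsection{Multilevel framework}

Let $\T_0,\dots,\T_J$, $J\ge0$, be meshes. An index $j$ marks objects that belong to $\T_j$. We assume throughout that, for some $\gamma>0$ and $\beta\in(0,1)$, the following holds.
\begin{itemize}
\item[(H1)] Every element of every $\T_j$ satisfies $h_K\le\gamma\rho_K$.
\item[(H2)] For $j\ge1$, every $K\in\T_j$ lies in some $\widehat K\in\T_{j-1}$, and $|K|\ge\beta|\widehat K|$.
\end{itemize}
If $K\ne\widehat K$, we say that $K$ is \emph{created} on level $j$ and is a child of $\widehat K$. Uniform dyadic refinement has $\beta=2^{-d}$. Adaptive bisection with at most $n$ successive bisections of an element per step has $\beta=2^{-n}$. No mesh has to be quasi-uniform.

The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $d$, $\gamma$, and $\beta$, and $A\simeq B$ means $A\lesssim B\lesssim A$. The number of elements in a patch and the number of children of an element are $\lesssim1$. Elements of one patch have comparable diameters, and $h_K\simeq h_{\widehat K}$. Put $\F=\T_0\cup\dots\cup\T_J$. A subdivided element has at least two children, so $\#\F\le2\,\#\T_J$.

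Let $V_j\subset H^1_0(\Omega)$ consist of the continuous piecewise affine functions on $\T_j$. For each $z\in\K_j$ fix an element $K_z^j\in\T_j$ with vertex $z$, in such a way that $K_z^j\subset K_z^{j-1}$ if $z\in\K_{j-1}$. Define
\begin{equation}\label{eq:ell}
\ell_z^j(w)=m_K(w)+(z-x_K)\cdot m_K(\nabla w)\quad\text{with }K=K_z^j,\qquad
I_jw=\sum_{z\in\K_j}\ell_z^j(w)\,\phi_z^j ,
\end{equation}
and put $\ell_z^j=0$ at boundary nodes. For free $z$ and affine $w$ we have $\ell_z^j(w)=w(z)$.

If $K_y^j\in\T_{j-1}$, then $y\in\K_{j-1}$ and $K_y^j=K_y^{j-1}$, so $I_jw$ and $I_{j-1}w$ agree at $y$. The remaining pairs form the index set
\[
\Lambda=\{(j,y):\ 1\le j\le J,\ y\in\K_j,\ K_y^j\notin\T_{j-1}\}.
\]
For $\lambda=(j,y)\in\Lambda$ write $\phi_\lambda=\phi_y^j$, $K_\lambda=K_y^j$, and $h_\lambda=h_{K_\lambda}$. Telescoping gives
\begin{equation}\label{eq:telescope}
I_Jw=I_0w+\sum_{\lambda\in\Lambda}\chi_\lambda(w)\,\phi_\lambda,\qquad
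\chi_\lambda(w)=\ell_y^j(w)-(I_{j-1}w)(y).
\end{equation}
An element is created only once, so it equals $K_\lambda$ for at most $d+1$ indices. In particular, $\#\Lambda\lesssim\#\T_J$.

\subsection{Discretization, approximate solution, and residuals}

Let $p\ge1$, and let $V\subset H^1_0(\Omega)$ consist of the continuous piecewise polynomials of degree at most $p$ on $\T_J$. Denote by $u_J\in V$ the Galerkin approximation of $u$. An arbitrary $v\in V$ has the algebraic error $e=u_J-v$, the total error $u-v$, and the residual
\[
\res{w}=(f,w)-(\nabla v,\nabla w)=(\nabla(u-v),\nabla w),\qquad w\in H^1_0(\Omega).
\]
For $w\in V$ we have $\res{w}=(\nabla e,\nabla w)$. As in \cite{VPS}, $r_0\in V_0$ is defined by $(\nabla r_0,\nabla w)=\res{w}$ for all $w\in V_0$. Thus $\|\nabla r_0\|^2=\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0\le\|\nabla e\|^2$.

The letter $a$ always denotes a node of $\T_J$, and we drop the level index in $\phi_a$, $\omega_a$, $\Gamma_a$, $\ell_a$, and $K_a$. Vector fields given on a patch are extended by zero.

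\section{Flux-based error estimates}\label{sec:estimates}

We follow the principle of Prager and Synge \cite{PS}: if the residual is written as $w\mapsto(\sigma,\nabla w)$, then $\|\sigma\|$ bounds the error with constant one. We build $\sigma$ from the terms of
\begin{equation}\label{eq:split}
\res{w}=\res{w-I_Jw}+\res{I_Jw-I_0w}+\res{I_0w}.
\end{equation}

\subsection{Lifting over the hierarchy}

Let $E$ be the face of an element $K$ opposite to the vertex $z$. By the divergence theorem, the field $\vartheta_{K,E}=(d|K|)^{-1}(x-z)\ind_K$ satisfies
\[
(\vartheta_{K,E},\nabla w)=m_E(w)-m_K(w)\qquad\forall w\in H^1(K).
\]
We say that it \emph{represents} $m_E-m_K$. If $K$ and $K'$ share the face $E$, then $\vartheta_{K,E}-\vartheta_{K',E}$ represents $m_{K'}-m_K$. The second term of $\ell_z^j$ in \eqref{eq:ell} is represented by $|K|^{-1}(z-x_K)\ind_K$. We combine these elementary fields along chains of face neighbors, which are fixed in advance and contain no element twice.

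First, let $K\in\T_j$ and $z\in\N_K$. Take a chain in $\omega_z^j$ from $K$ to $K_z^j$ if $z$ is free, and from $K$ to a face in $\Gamma_z^j$ otherwise. This gives a field $\tau^j_{K,z}$ supported in $\omega_z^j$ with
\begin{equation}\label{eq:tauKz}
(\tau^j_{K,z},\nabla w)=\ell_z^j(w)-m_K(w)\qquad\text{for all }w\in H^1(\omega_z^j)\text{ that vanish on }\Gamma_z^j .
\end{equation}
Second, let $K$ be a child of $\widehat K$. We have $m_K-m_{\widehat K}=\sum_{K'}|K'|\,|\widehat K|^{-1}(m_K-m_{K'})$, where $K'$ runs over the children of $\widehat K$. Chains of children thus give a field $\tau_K$ that is supported in $\widehat K$ and represents $m_K-m_{\widehat K}$.

For $\lambda=(j,y)\in\Lambda$ and $K=K_\lambda$ define
\begin{equation}\label{eq:tau}
\tau_\lambda=|K|^{-1}(y-x_K)\ind_K+\tau_K-\sum_{z\in\N_{\widehat K}}\phi_z^{j-1}(y)\,\tau^{j-1}_{\widehat K,z}.
\end{equation}
The weights $\phi_z^{j-1}(y)$ add up to one. Hence $(\tau_\lambda,\nabla w)=\chi_\lambda(w)$ for all $w\in H^1_0(\Omega)$, and \eqref{eq:telescope} yields
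\begin{equation}\label{eq:ml}
\res{I_Jw-I_0w}=(\sml,\nabla w),\qquad \sml:=\sum_{\lambda\in\Lambda}\res{\phi_\lambda}\,\tau_\lambda .
\end{equation}
Under uniform refinement, the coefficients $\res{\phi_\lambda}$ are precisely the entries of the vectors $\mathbf r_1,\dots,\mathbf r_J$ in \eqref{eq:VPS}.

Consider next the last term of \eqref{eq:split}. On $K\in\T_0$ the gradients of the hat functions sum to zero, so $\nabla I_0w=\sum_{z\in\N_K}(\tau^0_{K,z},\nabla w)\nabla\phi_z^0$. Define the computable numbers
\begin{equation}\label{eq:b0}
b_K=\sum_{z\in\N_K}\|\tau^0_{K,z}\|\,\|\nabla\phi_z^0\|_K,\qquad
b_0^2=\max_{K\in\T_0}\ \sum_{K'\in\T_0,\ K'\subset\omega_K^0}b_{K'}^2 .
\end{equation}
Then $\|\nabla I_0w\|_K\le b_K\|\nabla w\|_{\omega_K^0}$. Summing the squares gives $\|\nabla I_0w\|\le b_0\|\nabla w\|$, and therefore
\begin{equation}\label{eq:coarse}
|\res{I_0w}|\le b_0\|\nabla r_0\|\,\|\nabla w\|\qquad\forall w\in H^1_0(\Omega).
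\end{equation}

\subsection{Estimate on the algebraic error}

The first term of \eqref{eq:split} has to be localized without leaving $V$. Multiplication by $\phi_a$ raises the degree, so we use instead the elementwise defined operator
\begin{equation}\label{eq:Ma}
M_aw=\phi_a\Big(w+\frac1p\,(a-x)\cdot\nabla w\Big).
\end{equation}
Let
\[
H_a=\{w\in H^1(\omega_a):\ w|_{\Gamma_a}=0,\ \ell_a(w)=0\},
\]
and let $W_a$ be the subspace of piecewise polynomials of degree at most $p$. For $w\in V$ we have $w|_{\omega_a}-\ell_a(w)\in W_a$. By Lemma~\ref{lem:Ma} in Appendix~\ref{app:pou}, $M_a$ maps $W_a$ into $V$, and
\[
w-I_Jw=\sum_{a\in\N_J}M_a\big(w-\ell_a(w)\big)\qquad\forall w\in V.
\]
The seminorm $\|\nabla\cdot\|_{\omega_a}$ is a norm on $H_a$. Let $s_a\in W_a$ solve the patch problem
\begin{equation}\label{eq:sa}
(\nabla s_a,\nabla w)_{\omega_a}=\res{M_aw}\qquad\forall w\in W_a,
\end{equation}
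and set
\begin{equation}\label{eq:salg}
\salg=\sml+\sum_{a\in\N_J}\ind_{\omega_a}\nabla s_a .
\end{equation}
Then \eqref{eq:split} and \eqref{eq:ml} give $\res{w}=(\salg,\nabla w)+\res{I_0w}$ for all $w\in V$. Choosing $w=e$ and using \eqref{eq:coarse}, we obtain the following bound.

\begin{estalg}
For every $v\in V$,
\begin{equation}\label{eq:estalg}
\|\nabla(u_J-v)\|\le\|\salg\|+b_0\|\nabla r_0\| .
\end{equation}
\end{estalg}

\subsection{Estimate on the total error}

Let $d\in\{2,3\}$. For the total error only the patch problems change; we replace them by a variant of the equilibration of \cite{BPS,EV}. For $w\in H^1_0(\Omega)$ we have $w-I_Jw=\sum_a\phi_a(w-\ell_a(w))$. For free $a$ put $\varrho_a=\res{\phi_a}|K_a|^{-1}\ind_{K_a}$ and
\[
f_a=f\phi_a-\nabla v\cdot\nabla\phi_a-\varrho_a,\qquad \xi_a=\phi_a\nabla v+\varrho_a\,(a-x_{K_a}).
\]
At boundary nodes omit the terms with $\varrho_a$. For all $w\in H^1(\omega_a)$ that vanish on $\Gamma_a$,
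\begin{equation}\label{eq:Ra}
\res{\phi_a(w-\ell_a(w))}=(f_a,w)_{\omega_a}-(\xi_a,\nabla w)_{\omega_a}.
\end{equation}
Taking $w=1$ shows that $f_a$ has zero mean if $a$ is free.

Let $\Pi_p$ be the $L^2$-projection onto piecewise polynomials of degree $p$ on $\T_J$. Consider the Raviart--Thomas fields $t\in H(\operatorname{div},\omega_a)$ of order $p$ that satisfy $\operatorname{div}t=\Pi_pf_a$ and have zero normal trace on $\partial\omega_a\setminus\Gamma_a$. Let $t_a$ minimize $\|t+\xi_a\|_{\omega_a}$ among them, and set
\[
\stot=\sml-\sum_{a\in\N_J}(t_a+\xi_a).
\]
Integration by parts turns the right-hand side of \eqref{eq:Ra} into $-(t_a+\xi_a,\nabla w)+(f\phi_a-\Pi_p(f\phi_a),w)$. Summing over $a$,
\[
\res{w}=(\stot,\nabla w)+\res{I_0w}+(f-\Pi_pf,w)\qquad\forall w\in H^1_0(\Omega).
\]
By the Poincar\'e inequality on convex sets \cite{Beb}, the last term is at most $\osc\,\|\nabla w\|$, where
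\[
\osc^2=\sum_{K\in\T_J}\osc_K^2,\qquad \osc_K=\frac{h_K}{\pi}\|f-\Pi_{p-1}f\|_K .
\]
The choice $w=u-v$ gives the second bound.

\begin{esttot}
For $d\in\{2,3\}$ and every $v\in V$,
\begin{equation}\label{eq:esttot}
\|\nabla(u-v)\|\le\|\stot\|+b_0\|\nabla r_0\|+\osc .
\end{equation}
\end{esttot}

\section{Efficiency of the estimates}\label{sec:efficiency}

\subsection{Efficiency of the estimate on the algebraic error}

We compare the flux with the residual-based quantity
\begin{equation}\label{eq:ef}
\ef^2=\sum_{\lambda\in\Lambda}\frac{\res{\phi_\lambda}^2}{\|\nabla\phi_\lambda\|^2}+\sum_{a\in\N_J}\|\nabla s_a\|_{\omega_a}^2 .
\end{equation}
Under uniform refinement the first sum equals $\sum_j\mathbf r_j^*\mathbf D_j^{-1}\mathbf r_j$.

\begin{thm}\label{thm:alg}
Under {\rm(H1)} and {\rm(H2)}, we have $b_0\lesssim1$ and, for every $v\in V$,
\[
\|\salg\|\lesssim\ef\lesssim\|\nabla(u_J-v)\| .
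\]
\end{thm}

\begin{proof}
An elementary field on an element $T$ is affine there, has size $\lesssim h_T^{1-d}$, and has gradient $\lesssim h_T^{-d}$. All chains have bounded length, so
\begin{equation}\label{eq:tausize}
\|\tau^j_{K,z}\|\lesssim h_K^{1-d/2}.
\end{equation}
Together with $\|\nabla\phi_z^0\|_K\simeq h_K^{d/2-1}$, this gives $b_0\lesssim1$.

Let $\lambda=(j,y)$, and let $\widehat K$ be the parent of $K_\lambda$. The field $\tau_\lambda$ is a sum of boundedly many elementary fields with bounded coefficients. They live on elements of diameter $\simeq h_\lambda$ inside $\omega_{\widehat K}^{j-1}$. Suppose that all vertices of $\widehat K$ are free. By \eqref{eq:tauKz} and \eqref{eq:tau}, every affine function $w$ then satisfies
\[
(\tau_\lambda,\nabla w)=w(y)-\sum_{z\in\N_{\widehat K}}\phi_z^{j-1}(y)\,w(z)=0,
\]
that is, $\int\tau_\lambda=0$. Moreover, $\int\nabla\phi_\lambda=0$ for every $\lambda$, and $\|\nabla\phi_\lambda\|\simeq h_\lambda^{d/2-1}$. Thus both families
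\[
\psi_\lambda=\|\nabla\phi_\lambda\|\,\tau_\lambda\qquad\text{and}\qquad\psi_\lambda=\nabla\phi_\lambda/\|\nabla\phi_\lambda\|
\]
satisfy the hypotheses of Lemma~\ref{lem:bessel} in Appendix~\ref{app:bessel}, with $L\lesssim1$ so large that $B_\lambda\supset\omega_{\widehat K}^{j-1}$. Applying the lemma to each of them and using $\res{\phi_\lambda}=(\nabla e,\nabla\phi_\lambda)$, we get
\begin{equation}\label{eq:mlbound}
\|\sml\|^2\lesssim\sum_{\lambda\in\Lambda}\frac{\res{\phi_\lambda}^2}{\|\nabla\phi_\lambda\|^2}\lesssim\|\nabla e\|^2 .
\end{equation}
By \eqref{eq:sa} and Lemma~\ref{lem:Ma},
\begin{equation}\label{eq:sabound}
\|\nabla s_a\|_{\omega_a}^2=(\nabla e,\nabla M_as_a)\lesssim\|\nabla e\|_{\omega_a}\|\nabla s_a\|_{\omega_a}.
\end{equation}
Every element of $\T_J$ belongs to $d+1$ patches $\omega_a$. The assertion now follows from \eqref{eq:salg}, \eqref{eq:mlbound}, and \eqref{eq:sabound}.
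\end{proof}

\subsection{Efficiency of the estimate on the total error}

\begin{thm}\label{thm:tot}
Under {\rm(H1)} and {\rm(H2)}, for $d\in\{2,3\}$ and every $v\in V$,
\[
\|\stot\|\lesssim\|\nabla(u-v)\|+\osc .
\]
\end{thm}

\begin{proof}
The field $\xi_a$ is a piecewise polynomial of degree $p$. Lemma~\ref{lem:equil} in Appendix~\ref{app:aux} therefore gives
\[
\|t_a+\xi_a\|_{\omega_a}\lesssim\sup\big\{(\Pi_pf_a,w)_{\omega_a}-(\xi_a,\nabla w)_{\omega_a}:\ w\in H_a,\ \|\nabla w\|_{\omega_a}\le1\big\}.
\]
The restriction to $H_a$ is possible because, for free $a$, the functional vanishes on constants. By \eqref{eq:Ra}, the expression in the supremum equals
\[
(\nabla(u-v),\nabla(\phi_aw))-(f\phi_a-\Pi_p(f\phi_a),w).
\]
By Lemma~\ref{lem:poincare}, the first term is $\lesssim\|\nabla(u-v)\|_{\omega_a}$. Since $\phi_a\Pi_{p-1}f$ has degree $p$, we have $\|f\phi_a-\Pi_p(f\phi_a)\|_K\le\|f-\Pi_{p-1}f\|_K$. The second term is thus at most $(\sum_{K\subset\omega_a}\osc_K^2)^{1/2}$ in absolute value. Sum the squares over $a$, and use \eqref{eq:mlbound} and $\|\nabla e\|\le\|\nabla(u-v)\|$.
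\end{proof}

The theorem places no condition on the size of the algebraic error relative to the discretization error.

\section{Computability of the error estimates}\label{sec:comput}

We count arithmetic operations. As usual, the required integrals of $f$ are assumed to be available exactly. The hierarchy is given by the lists of elements created on each level, together with their parents.

\subsection{The terms associated with fine levels}\label{sec:finecost}

The lists of elements around the nodes can be updated with bounded work per created element. Hence all fields $\tau_\lambda$ and the number $b_0$ are set up in $O(\#\T_J)$ operations. For $z\in\K_{j-1}$,
\[
\phi_z^{j-1}=\phi_z^j+\sum_{y\in\K_j\setminus\K_{j-1}}\phi_z^{j-1}(y)\,\phi_y^j .
\]
The residual can thus be restricted in place, with at most $d+1$ updates for each node that is removed. This yields all $\res{\phi_\lambda}$ and $\mathbf r_0$ from the values $\res{\phi_a}$ in $O(\#\T_J)$ operations. The transposed recursion evaluates any sum $\sum_\lambda c_\lambda\phi_\lambda$ at the same cost.

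To form $\sml$, store one affine field on each element of $\F$, add to them the boundedly many pieces of each $\res{\phi_\lambda}\tau_\lambda$, and then add the field of each parent to its children, from coarse to fine. This takes $O(\#\F)$ operations. The patch problems are mutually independent and have $O(p^d)$ unknowns each.

Altogether, the set-up including the local factorizations costs $O(p^{3d}\,\#\T_J)$ operations. After that, one \emph{pass}, by which we mean the evaluation of all fine-level quantities for one residual, costs $O(p^{2d}\,\#\T_J)$ operations. Neither count depends on $J$.

\subsection{The term associated with the coarsest level}

Let $c\in V_0$ be any approximation of $r_0$. We need a number $\zeta\ge\|\nabla(r_0-c)\|$. For PCG iterates one may take the Gauss--Radau bound \cite{MT}, as in \cite{VPS}. The following alternative needs no spectral information. It combines the comparison of stiffness matrices with graph Laplacians \cite{BHV}, Vaidya's maximum-weight spanning trees (see \cite{Bern}), and tree flows \cite{KOSZ,HWZ}.

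Let $n_0=\#\K_0\ge1$; for $n_0=0$ there is nothing to estimate. Give each edge $yz$ of $\T_0$ with at least one free endpoint the weight
\[
\alpha_{yz}=\binom{d+1}{2}^{-1}|y-z|^{-2}\sum_{K\in\T_0,\ y,z\in K}|K| .
\]
For $w\in V_0$ and an edge $yz$ of $K$, we have $|w(y)-w(z)|\le|y-z|\,|\nabla w|_K|$. Conversely, by (H1), $h_K|\nabla w|_K|$ is bounded by a multiple of the largest such difference. Therefore
\begin{equation}\label{eq:graph}
\sum_{yz}\alpha_{yz}(w(y)-w(z))^2\le\|\nabla w\|^2\lesssim\sum_{yz}\alpha_{yz}(w(y)-w(z))^2\qquad\forall w\in V_0 .
\end{equation}
Merge all boundary nodes into one root. The resulting graph is connected and has $O(n_0)$ edges. Compute a spanning tree of maximum weight; this is done once, in $O(n_0\log 2n_0)$ operations. For $z\in\K_0$, let $zz'$ be the tree edge that leads from $z$ towards the root. Let $F_z$ be the sum of $\res{\phi_y^0}-(\nabla c,\nabla\phi_y^0)$ over $y=z$ and all descendants $y$ of $z$. The number
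\[
\zeta_{\mathrm{tree}}(c)=\Big(\sum_{z\in\K_0}F_z^2/\alpha_{zz'}\Big)^{1/2}
\]
is computable in $O(n_0)$ operations.

\begin{lemma}\label{lem:tree}
Every $c\in V_0$ satisfies $\|\nabla(r_0-c)\|\le\zeta_{\mathrm{tree}}(c)\lesssim n_0\|\nabla(r_0-c)\|$.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_{\mathrm{tree}}(c)$. A nodal value of $w\in V_0$ is the sum of the differences along the path to the root. Hence
\[
(\nabla(r_0-c),\nabla w)=\sum_{z\in\K_0}F_z\,(w(z)-w(z'))\qquad\forall w\in V_0 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:graph} give the first bound. For the second, choose $w$ with $w(z)-w(z')=F_z/\alpha_{zz'}$, so that $(\nabla(r_0-c),\nabla w)=\zeta^2$. The tree path between the endpoints of an edge $yz$ has at most $n_0$ edges. By maximality of the tree, each of them has weight at least $\alpha_{yz}$. Thus $\alpha_{yz}(w(y)-w(z))^2\le n_0\zeta^2$, and \eqref{eq:graph} gives $\|\nabla w\|\lesssim n_0\zeta$. Consequently $\zeta^2\lesssim n_0\zeta\,\|\nabla(r_0-c)\|$.
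\end{proof}

The lemma does not use the way in which $c$ was computed. In particular, rounding errors inside the coarsest-level solver cannot invalidate the bound.

\subsection{Adaptive approximation of the coarsest-level term}

For a correction $g\in V$ of $v$, define the computable gain $\G_v(g)=2\res{g}-\|\nabla g\|^2$. Expanding the squares shows that
\begin{equation}\label{eq:gain}
\G_v(g)=\|\nabla(u_J-v)\|^2-\|\nabla(u_J-v-g)\|^2=\|\nabla(u-v)\|^2-\|\nabla(u-v-g)\|^2 .
\end{equation}
For $c\in V_0$ we also have $\G_v(c)=\|\nabla r_0\|^2-\|\nabla(r_0-c)\|^2$. Fix $\theta\in(0,1]$. We call $(c,\zeta)\in V_0\times[0,\infty)$ \emph{admissible for $v$} if
\begin{equation}\label{eq:stop}
\|\nabla(r_0-c)\|\le\zeta,\qquad \mu^2:=\G_v(c)\ge0,\qquad \zeta^2\le\theta\,(\ef^2+\mu^2).
\end{equation}
The last condition is adapted from \cite{VPS}. For the $i$th PCG iterate with zero initial guess, $\mu^2$ is the number $\mu_i^2$ in \eqref{eq:VPS}. The criterion of \cite{VPS} is then \eqref{eq:stop} with only the first sum of \eqref{eq:ef} retained. So in their setting, with the same $\zeta_i$, condition \eqref{eq:stop} is met no later than theirs.

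The procedure has a parameter $k\ge0$ and starts from $v^0=v$.
\begin{enumerate}
\item For $n=0,\dots,k-1$, let $r$ and $s_a$ belong to $v^n$, and find a pair $(c,\zeta)$ admissible for $v^n$. Set
\[
\delta=c+\sum_{\lambda\in\Lambda}\frac{\res{\phi_\lambda}}{\|\nabla\phi_\lambda\|^2}\,\phi_\lambda+\sum_{a\in\N_J}M_as_a,\qquad
v^{n+1}=v^n+\frac{\res{\delta}}{\|\nabla\delta\|^2}\,\delta ,
\]
with $v^{n+1}=v^n$ if $\delta=0$.
\item Find a pair $(c,\zeta)$ admissible for $v^k$, and put $\tilde v=v^k+c$.
\item Compute the fluxes of Section~\ref{sec:estimates} for the residual of $\tilde v$, and return
\begin{align*}
\lo^2&=\G_v(\tilde v-v),\\
\up^2&=\lo^2+\big(\|\salg\|+b_0\zeta\big)^2,\\
\up_{\mathrm{tot}}^2&=\lo^2+\big(\|\stot\|+b_0\zeta+\osc\big)^2\qquad(\text{if }d\in\{2,3\}).
\end{align*}
\end{enumerate}
Step~1 is an additive multilevel iteration with line search. The use of its gain as a lower bound follows \cite{MPV}.

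\begin{thm}\label{thm:main}
Let $d\ge2$, $p\ge1$, $\theta\in(0,1]$, and let {\rm(H1)} and {\rm(H2)} hold. There are $C>0$ and $q\in(0,1)$, depending only on $d$, $\gamma$, and $\beta$, such that the following holds for every $v\in V$, every $k\ge0$, and every choice of admissible pairs.
\begin{itemize}
\item[\rm(i)] The algebraic error satisfies
\[
\lo\le\|\nabla(u_J-v)\|\le\up,\qquad \up^2-\lo^2\le Cq^{2k}\|\nabla(u_J-v)\|^2 .
\]
In particular, $\up\le(1+C)^{1/2}\|\nabla(u_J-v)\|$ already for $k=0$. For $\varepsilon\in(0,1]$, the computable test $\up\le(1+\varepsilon)\lo$ is satisfied as soon as $k\ge C\log(2/\varepsilon)$.
\item[\rm(ii)] If $d\in\{2,3\}$, the total error satisfies
\[
\|\nabla(u-v)\|\le\up_{\mathrm{tot}}\le C\big(\|\nabla(u-v)\|+\osc\big).
\]
\item[\rm(iii)] After the set-up, the procedure needs $k+1$ admissible pairs and $O((k+1)p^{2d}\,\#\T_J)$ further operations. Let $n_0\ge1$. In exact arithmetic, PCG with zero initial guess and $\zeta=\zeta_{\mathrm{tree}}$ finds an admissible pair within $C\sqrt\kappa\,\log(2n_0/\theta)$ iterations. Here $\kappa$ is the condition number of the preconditioned matrix $\mathbf A_0$, which need not be known.
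\end{itemize}
\end{thm}

\begin{proof}
Write $e^n=u_J-v^n$. We first show that Step~1 is a contraction. Let all quantities belong to $v^n$, and assume $e^n\ne0$; otherwise $\res{\delta}=0$ and $e^{n+1}=0$. By \eqref{eq:sa}, $\res{M_as_a}=\|\nabla s_a\|_{\omega_a}^2$. Hence
\[
\res{\delta}=\tfrac12\big(\mu^2+\|\nabla c\|^2\big)+\ef^2 .
\]
Lemma~\ref{lem:bessel} for $\psi_\lambda=\nabla\phi_\lambda/\|\nabla\phi_\lambda\|$, Lemma~\ref{lem:Ma}, and the finite overlap of the patches give
\[
\|\nabla\delta\|^2\lesssim\|\nabla c\|^2+\ef^2\le2\res{\delta}.
\]
Next, $\|\nabla r_0\|^2\le\mu^2+\zeta^2$. So \eqref{eq:estalg}, Theorem~\ref{thm:alg}, and \eqref{eq:stop} imply
\[
\|\nabla e^n\|^2\lesssim\ef^2+\mu^2+\zeta^2\le2(\ef^2+\mu^2)\le4\res{\delta}.
\]
In particular $\delta\neq0$, and $\|\nabla e^n\|^2\lesssim\res{\delta}^2/\|\nabla\delta\|^2$. The last quotient equals $\|\nabla e^n\|^2-\|\nabla e^{n+1}\|^2$. Thus $\|\nabla e^{n+1}\|\le q\|\nabla e^n\|$, with $q<1$ depending only on $d,\gamma,\beta$.

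In Step~2, let $r_0$, $\mu$, and $\ef$ belong to $v^k$. We have $0\le\mu^2\le\|\nabla e^k\|^2$. Therefore \eqref{eq:gain}, \eqref{eq:stop}, and Theorem~\ref{thm:alg} yield
\begin{equation}\label{eq:final}
\|\nabla(u_J-\tilde v)\|\le\|\nabla e^k\|\le q^k\|\nabla e\|,\qquad
\zeta^2\le\ef^2+\mu^2\lesssim q^{2k}\|\nabla e\|^2 .
\end{equation}
The residual of $\tilde v$ is represented in $V_0$ by $r_0-c$, and $\|\nabla(r_0-c)\|\le\zeta$.

(i) By \eqref{eq:gain}, $\|\nabla e\|^2=\lo^2+\|\nabla(u_J-\tilde v)\|^2$, and $\lo^2\ge0$ by \eqref{eq:final}. Estimate \eqref{eq:estalg} for $\tilde v$ gives the enclosure. Theorem~\ref{thm:alg} for $\tilde v$ and \eqref{eq:final} give
\[
(\up^2-\lo^2)^{1/2}=\|\salg\|+b_0\zeta\lesssim q^k\|\nabla e\| .
\]
Since $\|\nabla e\|\le\up$, it follows that $\lo^2\ge(1-Cq^{2k})\,\up^2$. The test therefore holds once $Cq^{2k}\le1-(1+\varepsilon)^{-2}$. The right-hand side is at least $\varepsilon/2$, so the last claim follows after enlarging $C$.

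(ii) By \eqref{eq:gain}, $\|\nabla(u-v)\|^2=\lo^2+\|\nabla(u-\tilde v)\|^2$. Estimate \eqref{eq:esttot} for $\tilde v$ gives the first inequality. The same identity shows that both $\lo$ and $\|\nabla(u-\tilde v)\|$ are at most $\|\nabla(u-v)\|$. Theorem~\ref{thm:tot} for $\tilde v$ and the bound $b_0\zeta\lesssim\|\nabla e\|\le\|\nabla(u-v)\|$ give the second inequality.

(iii) The procedure makes $k+2$ passes, whose cost was counted in Section~\ref{sec:finecost}. The PCG iterates $c_i$ satisfy $\G(c_i)\ge0$, where $\G$ is the gain for the current approximation. They also obey the classical bound $\|\nabla(r_0-c_i)\|\le\epsilon_i\|\nabla r_0\|$ with $\epsilon_i=2\exp(-2i/\sqrt\kappa)$. Thus $\mu^2\ge(1-\epsilon_i^2)\|\nabla r_0\|^2$, while $\zeta^2\le C'n_0^2\epsilon_i^2\|\nabla r_0\|^2$ by Lemma~\ref{lem:tree}, with $C'\lesssim1$. Condition \eqref{eq:stop} holds once $(C'n_0^2+1)\epsilon_i^2\le\theta$, which gives the iteration count.
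\end{proof}

The overestimation by a factor of order $n_0$ in Lemma~\ref{lem:tree} thus costs a logarithmic factor in the number of coarsest-level iterations. It does not enter the efficiency constant.

\section{Conclusions}\label{sec:concl}

The restricted residuals behind the estimate of \cite{VPS} also determine a guaranteed upper bound, once they are used as coefficients of the fields $\tau_\lambda$. Under (H1) and (H2), the efficiency of this bound is independent of the number of levels, of the polynomial degree, of the mesh grading, and of the size of the coarsest-level problem. Repeating the pass brings the efficiency index for the algebraic error arbitrarily close to one.

Some questions are left open. We give no numerical experiments and do not evaluate the efficiency constant for $k=0$. The number of coarsest-level iterations depends on the preconditioner, as it does in \cite{VPS}. Rounding errors in the evaluation of the final formulas are not analyzed, and degrees that vary from element to element are not covered.

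\appendix

\section{Auxiliary results}\label{app:aux}

Let $h_a$ denote the diameter of $\omega_a$.

\begin{lemma}\label{lem:poincare}
Every $w\in H_a$ satisfies $\|w\|_{\omega_a}\lesssim h_a\|\nabla w\|_{\omega_a}$.
\end{lemma}

\begin{proof}
Let $K\in\T_J$ lie in $\omega_a$. By \eqref{eq:tauKz} and \eqref{eq:tausize}, $|m_K(w)|=|(\tau^J_{K,a},\nabla w)|\lesssim h_a^{1-d/2}\|\nabla w\|_{\omega_a}$. Combine this with $\|w-m_K(w)\|_K\le h_K\|\nabla w\|_K$ and sum over $K$.
\end{proof}

The next result is used only for the total error. For $d=2$ it is due to Braess, Pillwein, and Sch\"oberl \cite{BPS}. For $d=3$ see \cite[Corollaries~3.3 and~3.8]{EV}, and \cite[Proposition~3.1]{CFV} for general boundary patches.

\begin{lemma}[Stability of equilibration]\label{lem:equil}
Let $d\in\{2,3\}$. Let $\xi$ be a piecewise Raviart--Thomas field of order $p$ on $\omega_a$, possibly discontinuous. Let $g$ be a piecewise polynomial of degree $p$, with zero mean if $a$ is free. Then
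\[
\min_t\|t+\xi\|_{\omega_a}\le C_{\mathrm{st}}\sup\big\{(g,w)_{\omega_a}-(\xi,\nabla w)_{\omega_a}:\ w\in H^1(\omega_a),\ w|_{\Gamma_a}=0,\ \|\nabla w\|_{\omega_a}\le1\big\}.
\]
The minimum is taken over the nonempty set of Raviart--Thomas fields $t\in H(\operatorname{div},\omega_a)$ of order $p$ with $\operatorname{div}t=g$ and zero normal trace on $\partial\omega_a\setminus\Gamma_a$. The constant $C_{\mathrm{st}}$ depends only on $\gamma$.
\end{lemma}

In \cite{EV,CFV} the right-hand side is written as the corresponding minimum over all of $H(\operatorname{div},\omega_a)$. That minimum equals the supremum above. It is attained at $t=-\xi-\nabla\varphi$, where $\varphi$ is the Riesz representative of the functional.

\section{A partition of unity that preserves the degree}\label{app:pou}

The bracket in \eqref{eq:Ma} is, up to the factor $1/p$, the classical polar derivative of $w$ with pole $a$. It leads to an explicit form of a $p$-stable patch decomposition; for earlier constructions see \cite{SMPZ,FW}.

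\begin{lemma}\label{lem:Ma}
Let $w$ be a continuous piecewise polynomial of degree at most $p$ on $\omega_a$ that vanishes on $\Gamma_a$. Then $M_aw$, extended by zero, belongs to $V$. Moreover, $M_a1=\phi_a$, $\sum_{a\in\N_J}M_aw=w$ for $w\in V$, and
\[
\|\nabla M_aw\|\lesssim\|\nabla w\|_{\omega_a}\qquad\forall w\in W_a .
\]
\end{lemma}

\begin{proof}
Let $K\in\T_J$ have the vertex $a$. The Bernstein basis on $K$ consists of multiples of the products $B=\prod_{y\in\N_K}\phi_y^{i_y}$ with $\sum_yi_y=p$. Such a product is attached to the point $x_B=p^{-1}\sum_yi_y\,y$. From $(a-x)\cdot\nabla\phi_y=\phi_y(a)-\phi_y$ we get
\[
M_aB=\frac{i_a}{p}\,B=\phi_a(x_B)\,B .
\]
So $M_a$ multiplies each Bernstein coefficient by the value of $\phi_a$ at its point. A piecewise polynomial is continuous exactly when the coefficients at shared points agree, and it vanishes on a face exactly when the coefficients on that face vanish; see, e.g., \cite{LS}. As $\phi_a$ vanishes on all faces that do not contain $a$, we obtain $M_aw\in V$. The identity $\sum_aM_aw=w$ follows from $\sum_a\phi_a=1$, and $M_a1=\phi_a$ is clear.

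For another vertex $y$ of $K$ write $\partial_y=(a-y)\cdot\nabla$. Since $a-x=\sum_{y\ne a}\phi_y\,(a-y)$,
\begin{equation}\label{eq:Ma2}
M_aw=\phi_aw+\frac1p\sum_{y\ne a}\phi_a\phi_y\,\partial_yw\qquad\text{on }K .
\end{equation}
Expansion in Legendre polynomials gives the classical inequality
\[
\int_0^1t(1-t)|P'(t)|^2\,dt\le p(p-1)\int_0^1P(t)^2\,dt,\qquad\deg P\le p-1 .
\]
On a chord of $K$ parallel to the edge $ay$, the sum $s=\phi_a+\phi_y$ is constant. Parametrize the chord by $\phi_a=st$, $t\in[0,1]$. Then $d/dt=s\,\partial_y$ and $\phi_a\phi_y=s^2t(1-t)$. Apply the inequality on each chord and use $\phi_a\phi_y\le1/4$. For every polynomial $P$ of degree at most $p-1$ on $K$, this gives
\[
\|\phi_a\phi_y\,\partial_yP\|_K\le\frac p2\,\|P\|_K .
\]
We use this for the components of $\nabla w$ in
\[
\nabla(\phi_a\phi_y\,\partial_yw)=\phi_a\phi_y\,\partial_y\nabla w+(\partial_yw)\,\nabla(\phi_a\phi_y).
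\]
Both $|\nabla\phi_a|$ and $|\nabla(\phi_a\phi_y)|$ are at most $\gamma/h_K$, and $|\partial_yw|\le h_K|\nabla w|$. Hence \eqref{eq:Ma2} yields
\[
\|\nabla M_aw\|_K\le\frac{\gamma}{h_K}\|w\|_K+\Big(1+\frac d2+\frac{d\gamma}{p}\Big)\|\nabla w\|_K .
\]
Summation over $K\subset\omega_a$ and Lemma~\ref{lem:poincare} finish the proof.
\end{proof}

\section{Almost orthogonality}\label{app:bessel}

We first count the elements of a given size.

\begin{lemma}\label{lem:count}
For $t>0$, a measurable set $S\subset\R^d$ contains $\lesssim|S|\,t^{-d}$ of the elements $K_\lambda$ with $t<h_\lambda\le2t$, counted with multiplicity.
\end{lemma}

\begin{proof}
The elements of $\F$ that contain a given point in their interior are ordered by inclusion. A child has at least one sibling, so by (H2) its volume is at most $1-\beta$ times that of its parent. By (H1), the elements under consideration have volume $\simeq t^d$. They therefore overlap a bounded number of times, and each occurs for at most $d+1$ indices. Comparing volumes gives the claim.
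\end{proof}

The following lemma is a variant, for piecewise affine fields and irregular hierarchies, of the almost orthogonality of vaguelettes; cf.\ \cite{MC}.

\begin{lemma}\label{lem:bessel}
Let $L\ge1$, and let $B_\lambda$ be the closed ball with center $x_{K_\lambda}$ and radius $Lh_\lambda$. Suppose that each field $\psi_\lambda$, $\lambda\in\Lambda$, is a sum of at most $L$ terms $P\ind_T$, where $T\in\F$ lies in $B_\lambda$ and $P$ is an affine vector field with
\[
|P|\le Lh_\lambda^{-d/2}\ \text{ on }T,\qquad|\nabla P|\le Lh_\lambda^{-d/2-1}.
\]
Suppose also that $\int\psi_\lambda=0$ whenever $B_\lambda\subset\Omega$. Then, for all real numbers $c_\lambda$ and all $\sigma\in L^2(\Omega)^d$,
\[
\Big\|\sum_{\lambda\in\Lambda}c_\lambda\psi_\lambda\Big\|^2\le C\sum_{\lambda\in\Lambda}c_\lambda^2,\qquad
\sum_{\lambda\in\Lambda}(\sigma,\psi_\lambda)^2\le C\|\sigma\|^2 ,
\]
with $C$ depending only on $d$, $\gamma$, $\beta$, and $L$.
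\end{lemma}

\begin{proof}
In this proof the hidden constants may depend on $L$. Note that $\|\psi_\nu\|_{L^1}\lesssim h_\nu^{d/2}$ and $\|\psi_\nu\|_{L^\infty}\lesssim h_\nu^{-d/2}$. Fix $\lambda\in\Lambda$ and an integer $m\ge0$.

Consider first the indices $\nu$ with $2^{-m-1}h_\lambda<h_\nu\le2^{-m}h_\lambda$, and one term $P\ind_T$ of $\psi_\lambda$. Unless $B_\nu$ is disjoint from $T$, one of two cases occurs.
\begin{itemize}
\item The ball $B_\nu$ lies in the interior of $T$. Then $B_\nu\subset\Omega$, so $\psi_\nu$ has zero mean. Subtracting the constant $P(x_{K_\nu})$ gives
\[
|(P\ind_T,\psi_\nu)|\lesssim h_\lambda^{-d/2-1}\,h_\nu\,h_\nu^{d/2}\lesssim2^{-m(d/2+1)}.
\]
By Lemma~\ref{lem:count} with $S=T$, there are $\lesssim2^{md}$ such indices.
\item The ball $B_\nu$ meets $\partial T$. Then $|(P\ind_T,\psi_\nu)|\lesssim2^{-md/2}$. The element $K_\nu$ lies within the distance $2L2^{-m}h_\lambda$ of $\partial T$, and this neighborhood has volume $\lesssim2^{-m}h_\lambda^d$. By Lemma~\ref{lem:count}, there are $\lesssim2^{m(d-1)}$ such indices.
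\end{itemize}
In both cases the total is $\lesssim2^{m(d/2-1)}$. Summing over the terms of $\psi_\lambda$, we find for these $\nu$
\[
\sum_\nu|(\psi_\lambda,\psi_\nu)|\,(h_\nu/h_\lambda)^{(d-1)/2}\lesssim2^{m(d/2-1)}\,2^{-m(d-1)/2}=2^{-m/2}.
\]

Consider next the indices with $2^mh_\lambda<h_\nu\le2^{m+1}h_\lambda$. If $B_\nu$ meets $B_\lambda$, then $K_\nu$ lies in a ball of radius $\lesssim2^mh_\lambda$ around $x_{K_\lambda}$. By Lemma~\ref{lem:count}, there are $\lesssim1$ such indices. Each satisfies $|(\psi_\lambda,\psi_\nu)|\le\|\psi_\lambda\|_{L^1}\|\psi_\nu\|_{L^\infty}\lesssim2^{-md/2}$. Their weighted sum is again $\lesssim2^{-md/2}\,2^{m(d-1)/2}=2^{-m/2}$.

Summation over $m$ gives
\[
\sum_{\nu\in\Lambda}|(\psi_\lambda,\psi_\nu)|\,h_\nu^{(d-1)/2}\lesssim h_\lambda^{(d-1)/2}\qquad\forall\lambda\in\Lambda .
\]
By Schur's test, the symmetric Gram matrix of the family has spectral norm $\lesssim1$. This is the first inequality. The second is the same bound for the adjoint of the map $(c_\lambda)\mapsto\sum_\lambda c_\lambda\psi_\lambda$.
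\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Beb} M. Bebendorf, A note on the Poincar\'e inequality for convex domains, \emph{Z. Anal. Anwend.} 22 (2003), 751--756.

\bibitem{BJR} R. Becker, C. Johnson, R. Rannacher, Adaptive error control for multigrid finite element methods, \emph{Computing} 55 (1995), 271--288.

\bibitem{Bern} M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, S. Toledo, Support-graph preconditioners, \emph{SIAM J. Matrix Anal. Appl.} 27 (2006), 930--951.

\bibitem{BHV} E. G. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, \emph{SIAM J. Numer. Anal.} 46 (2008), 3264--3284.

\bibitem{BPS} D. Braess, V. Pillwein, J. Sch\"oberl, Equilibrated residual error estimates are $p$-robust, \emph{Comput. Methods Appl. Mech. Engrg.} 198 (2009), 1189--1197.

\bibitem{CFV} T. Chaumont-Frelet, M. Vohral\'\i k, Constrained and unconstrained stable discrete minimizations for $p$-robust local reconstructions in vertex patches in the de Rham complex, arXiv:2208.05870.

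\bibitem{CNX} L. Chen, R. H. Nochetto, J. Xu, Optimal multilevel methods for graded bisection grids, \emph{Numer. Math.} 120 (2012), 1--34.

\bibitem{EV} A. Ern, M. Vohral\'\i k, Stable broken $H^1$ and $H(\mathrm{div})$ polynomial extensions for polynomial-degree-robust potential and flux reconstruction in three space dimensions, \emph{Math. Comp.} 89 (2020), 551--594.

\bibitem{FW} R. S. Falk, R. Winther, The bubble transform: a new tool for analysis of finite element methods, \emph{Found. Comput. Math.} 16 (2016), 297--328.

\bibitem{HS} H. Harbrecht, R. Schneider, A note on multilevel based error estimation, \emph{Comput. Methods Appl. Math.} 16 (2016), 447--458.

\bibitem{HWZ} X. Hu, K. Wu, L. T. Zikatanov, A posteriori error estimates for solving graph Laplacians, arXiv:2007.00189.

\bibitem{IMPS} M. Innerberger, A. Mira\c ci, D. Praetorius, J. Streitberger, $hp$-robust multigrid solver on locally refined meshes for FEM discretizations of symmetric elliptic PDEs, \emph{ESAIM Math. Model. Numer. Anal.} 58 (2024), 247--272.

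\bibitem{KOSZ} J. A. Kelner, L. Orecchia, A. Sidford, Z. A. Zhu, A simple, combinatorial algorithm for solving SDD systems in nearly-linear time, arXiv:1301.6628.

\bibitem{LS} M.-J. Lai, L. L. Schumaker, \emph{Spline Functions on Triangulations}, Cambridge University Press, 2007.

\bibitem{MT} G. Meurant, P. Tich\'y, The behavior of the Gauss--Radau upper bound of the error norm in CG, \emph{Numer. Algorithms} 94 (2023), 847--876.

\bibitem{MC} Y. Meyer, R. Coifman, \emph{Wavelets: Calder\'on--Zygmund and Multilinear Operators}, Cambridge University Press, 1997.

\bibitem{MPV} A. Mira\c ci, J. Pape\v z, M. Vohral\'\i k, A-posteriori-steered $p$-robust multigrid with optimal step-sizes and adaptive number of smoothing steps, \emph{SIAM J. Sci. Comput.} 43 (2021), S117--S145.

\bibitem{Oswald} P. Oswald, \emph{Multilevel Finite Element Approximation}, Teubner, Stuttgart, 1994.

\bibitem{PRVW} J. Pape\v z, U. R\"ude, M. Vohral\'\i k, B. Wohlmuth, Sharp algebraic and total a posteriori error bounds for $h$ and $p$ finite elements via a multilevel approach. Recovering mass balance in any situation, \emph{Comput. Methods Appl. Mech. Engrg.} 371 (2020), 113243.

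\bibitem{PSV} J. Pape\v z, Z. Strako\v s, M. Vohral\'\i k, Estimating and localizing the algebraic and total numerical errors using flux reconstructions, \emph{Numer. Math.} 138 (2018), 681--721.

\bibitem{PV} J. Pape\v z, M. Vohral\'\i k, Inexpensive guaranteed and efficient upper bounds on the algebraic error in finite element discretizations, \emph{Numer. Algorithms} 89 (2022), 371--407.

\bibitem{PS} W. Prager, J. L. Synge, Approximations in elasticity based on the concept of function space, \emph{Quart. Appl. Math.} 5 (1947), 241--269.

\bibitem{Ruede} U. R\"ude, \emph{Mathematical and Computational Techniques for Multilevel Adaptive Methods}, SIAM, Philadelphia, 1993.

\bibitem{SMPZ} J. Sch\"oberl, J. M. Melenk, C. Pechstein, S. Zaglmayr, Additive Schwarz preconditioning for $p$-version triangular and tetrahedral finite elements, \emph{IMA J. Numer. Anal.} 28 (2008), 1--24.

\bibitem{VPS} P. Vacek, J. Pape\v z, Z. Strako\v s, A posteriori error estimates based on multilevel decompositions with large problems on the coarsest level, arXiv:2405.06532. Published as: A posteriori error estimates based on multilevel decompositions with an iterative solver on the coarsest level, \emph{Electron. Trans. Numer. Anal.} 63 (2025), 566--608.

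\end{thebibliography}

\end{document}
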